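\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{The Exact Trade-off Between Adversarial and Stochastic Regret in Anytime Caching with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The adversarial--stochastic trade-off in anytime caching}
\institute{}
\maketitle

\begin{abstract}
We study online caching when each fetched file has a positive cost and the time horizon is unknown. Existing policies have $\cO(\sqrt T)$ regret under adversarial requests and bounded regret under i.i.d.\ requests, provided that the best cache is unique. We show that no policy has both properties without this proviso, and we determine the trade-off. Suppose that the library is at least twice as large as the cache. Let $\phi$ be any nondecreasing function above a constant that depends on the library size, cache size and fetch cost. Among policies with adversarial regret at most $\frac12\sqrt T\phi(T)$ for every $T$, the least possible expected number of fetches, in the worst case over i.i.d.\ distributions, is
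\[
\int_1^T \phi(t)\,e^{-\phi(t)^2/2}\,\frac{dt}{t},
\]
up to multiplicative and additive constants independent of $T$ and $\phi$. The policy attaining this loses a bounded expected number of hits on each i.i.d.\ distribution. Hence bounded stochastic regret is possible exactly when $\phi$ passes Kolmogorov's integral test for the law of the iterated logarithm. The same characterization holds for prediction with expert advice, and when updates are restricted to a schedule with bounded gaps.
\keywords{Online caching \and switching costs \and best of both worlds \and law of the iterated logarithm}
\end{abstract}

\section{Introduction}

A cache placed near the users of a content delivery network holds $C$ of the $L$ files in a library, and chooses them from the requests seen so far. In the online learning formulation of this problem \cite{paschos}, the cache earns one unit for each request that it serves. Its regret is the amount by which it falls short of the best fixed set of $C$ files. Fetching uses bandwidth, so it is natural to also charge $D$ units per fetched file \cite{mukhopadhyay}.

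Two request models are standard. Against an oblivious adversary, the optimal regret over $T$ slots is of order $\sqrt{CT}$ for $L\ge 2C$ \cite{paschos,bhattacharjee}, and Follow the Perturbed Leader (FTPL) retains $\cO(\sqrt T)$ regret when fetches are charged \cite{mukhopadhyay}. Under i.i.d.\ requests, the Least Frequently Used policy has bounded regret \cite{bura}. An operator seldom knows which model applies, and so Faizal et al.\ \cite{faizal} asked whether a single policy can be order-optimal in both. They showed that FTPL with noise growing as $\sqrt t$ has bounded stochastic regret, with fetches charged and without knowing the horizon. Similar guarantees hold for service hosting \cite{prakash}.

The stochastic bounds in \cite{bura,faizal} depend on the gap $\Delta_{\min}$ between the $C$-th and $(C+1)$-th largest popularities. They blow up as this gap closes. They are void when it is zero, which happens whenever the boundary of the best cache cuts through a class of equally popular files. Such ties are harmless if fetches are free. If fetches are charged, ties are the hard case: FTPL keeps exchanging the tied files and pays $\Omega(\sqrt T)$ for doing so (Remark~\ref{rem:ftpl}). This leaves open whether any policy is order-optimal for adversarial requests and for \emph{all} i.i.d.\ requests.

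Related questions have been studied in prediction with expert advice. Adversarial regret with switching costs is well understood \cite{kalai,geulen,altschuler}, and so are simultaneous stochastic and adversarial guarantees without switching costs \cite{derooij,mourtada,smart}. For i.i.d.\ data and a known horizon, $\cO(\log\log T)$ switches suffice for nearly minimax regret, even with bandit feedback \cite{cds}. Simultaneous guarantees for bandits with switching costs assume a unique best arm \cite{rouyer,amir}, and Amir et al.\ \cite{amir} ask whether that assumption is needed. The closest negative result is due to Muthukumar et al.\ \cite{muthukumar}. They show that in $2\times2$ games, mean-based monotone strategies with $\cO(\sqrt T)$ regret oscillate against an i.i.d.\ equilibrium opponent. To our knowledge, no earlier work determines how much an arbitrary policy with a given regret guarantee must switch on i.i.d.\ data.

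\subsection{Our contributions}

For a nondecreasing function $\phi$, let
\begin{equation}\label{eq:I}
I_\phi(T)=\int_1^T \phi(t)\,e^{-\phi(t)^2/2}\,\frac{dt}{t}.
\end{equation}
Kolmogorov's test \cite{erdos,feller} states that a simple random walk almost surely exceeds $\sqrt t\,\phi(t)$ only finitely often if and only if $I_\phi(\infty)<\infty$. We show that the same integral governs online learning with switching costs.

In Section~\ref{sec:unrestricted}, we consider anytime policies with adversarial regret at most $\frac12\sqrt T\phi(T)$, where $\phi$ is at least a constant depending on $L$, $C$ and $D$. When $L\ge2C$, we prove that every such policy makes $\Omega(I_\phi(T))-\cO(1)$ fetches in expectation on one fixed i.i.d.\ distribution. We then give a policy that makes $\cO(1+I_\phi(T))$ fetches uniformly over all i.i.d.\ distributions, and loses a bounded number of hits on each. For $D>0$, it follows that $\cO(\sqrt T)$ adversarial regret forces $\Omega(\log T)$ stochastic regret. It also follows that the adversarial regret needed for bounded stochastic regret is $\sqrt{\frac12T\log\log T}$ to first order. Both bounds hold for prediction with expert advice as well.

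We also give a simpler caching policy with $\cO(\sqrt{C(1+D)T})$ adversarial regret and $\cO(C\log T)$ fetches on every i.i.d.\ distribution, with universal constants, and we show that the conflict disappears when the horizon is known. In Section~\ref{sec:restricted}, we carry the trade-off over to restricted switching with bounded inter-switching periods. Including the switching cost in that setting was left open in \cite{faizal}. All proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

Time is slotted. In slot $t$ the policy chooses a cache, after which a request vector $x_t$ is revealed in full.

\emph{Cache configuration.} Let $1\le C<L$. The set of configurations is $\cV=\{v\in\{0,1\}^L:\|v\|_1=C\}$, and $\cY$ is its convex hull. The configuration in slot $t$ is $v_t$, and it earns $\ip{v_t}{x_t}$. We write $X_t=x_1+\dots+x_t$ and $h(z)=\max_{v\in\cV}\ip vz$. The norm $\|\cdot\|$ is Euclidean.

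\emph{File requests.} We treat two models together. In the \emph{caching model}, $x_t$ is the one-hot vector of the requested file. In the \emph{experts model}, $C=1$ and $x_t$ is any vector in $[0,1]^L$. We set $\Gamma=1$ in the first model and $\Gamma=L$ in the second. In both, $\|x_t\|_1\le\Gamma$ and $\ip y{x_t}\in[0,1]$ for all $y\in\cY$. Results hold in both models unless we say otherwise.

Adversarial requests form an arbitrary sequence fixed in advance. Stochastic requests are i.i.d.\ with an unknown law $P$ of mean $\mu$. We call $y\in\cY$ \emph{optimal} if $\ip y\mu=h(\mu)$. We let $\Delta$ be the least positive value of $h(\mu)-\ip v\mu$ over $v\in\cV$, with $\Delta=1$ if there is none. Thus $\Delta$ is always positive, and it equals $\Delta_{\min}$ when the optimal cache is unique.

\emph{Caching policy.} A policy chooses $v_t$ from the past requests and its own randomness. It may know $L$, $C$ and $D$. It is \emph{anytime} if it is not given the horizon.

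\emph{Switch cost.} The first configuration is free. The number of fetches up to slot $T$ is $F(T)=\frac12\sum_{t<T}\|v_{t+1}-v_t\|_1$, and each costs $D\ge0$. We write $d=1+D$.

\emph{Performance metric.} As in \cite{faizal}, the adversarial regret of a policy $\pi$ is
\[
R^\pi_A(T,D)=\sup_{x_1,\dots,x_T}\Big\{h(X_T)-\E\sum_{t\le T}\ip{v_t}{x_t}+D\,\E F(T)\Big\}.
\]
Under $P$, the \emph{hit regret} is $H^\pi_P(T)=Th(\mu)-\E\sum_{t\le T}\ip{v_t}{x_t}\ge0$, and the expected number of fetches is $F_P^\pi(T)=\E F(T)$. The stochastic regret is
\[
R^\pi_{S,P}(T,D)=H^\pi_P(T)+D\,F^\pi_P(T).
\]

\emph{Problem settings.}
\begin{enumerate}
\item \textbf{Setting 1:} Unrestricted switching. The cache may change in any slot.
\item \textbf{Setting 2:} Restricted switching. The cache may change only in the slots $1,\ r_1+1,\ r_1+r_2+1,\dots$, where $r_i\le\bar r$ for a known $\bar r$.
\end{enumerate}
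Fetches are charged in both settings. Throughout, $K$ denotes a constant that depends only on $L$, $C$ and $D$, and may change from line to line.

\section{Policies}\label{sec:policies}

Our policies choose fractional caches $y_t\in\cY$ as functions of the past requests. These are rounded by the following lemma, which goes back to \cite{blum} and is proved in Appendix~\ref{app:prelim} for completeness.

\begin{lemma}\label{lem:round}
Any such sequence can be rounded online so that, given the requests, $\E v_t=y_t$ and $\frac12\E\|v_{t+1}-v_t\|_1\le\|y_{t+1}-y_t\|_1$.
\end{lemma}

The regret on a given request sequence is therefore at most
\[
\rho_t=h(X_t)-\sum_{s\le t}\ip{y_s}{x_s}+D\sum_{s<t}\|y_{s+1}-y_s\|_1,
\]
which the policy can compute at the end of slot $t$.

\subsection{The lazy routine}

The routine $\textsc{Lazy}(t,m)$ in Algorithm~\ref{alg:lazy} controls the slots $t+1,\dots,t+m$. It is a version of Follow the Regularized Leader (FTRL) that refreshes its decision only occasionally. Let $\lambda=\Gamma\sqrt{dm/C}$ and
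\[
\Phi(z)=\max_{y\in\cY}\Big\{\ip yz-\frac\lambda2\|y\|^2\Big\},
\]
and let $p(z)$ be the maximizer. The loss from playing the stale decision $p(X_s)$ until slot $u$ is measured by
\[
e(s,u)=\sqrt{2\lambda\big(\Phi(X_u)-\Phi(X_s)-\ip{p(X_s)}{X_u-X_s}\big)}.
\]
The slots between two refreshes form a \emph{block}, and each block has a timer $r$. The timer is halved when the loss becomes too large, and doubled when it runs out without this happening.

\begin{algorithm}[ht]
\caption{The lazy routine}\label{alg:lazy}
\begin{algorithmic}[1]
\Procedure{Lazy}{$t,m$}
\State $s\gets t$; \ $r\gets$ the power of two in $[m,2m)$
\For{$u=t+1,\dots,t+m$}
\State Play $y_u=p(X_s)$ and receive $x_u$
\If{$u=t+m$} stop \Comment{final block}
\ElsIf{$e(s,u)>3\Gamma\sqrt{dr}$} $s\gets u$; \ $r\gets r/2$ \Comment{early block}
\ElsIf{$u=s+r$} $s\gets u$; \ $r\gets 2r$ \Comment{timely block}
\EndIf
\EndFor
\EndProcedure
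\end{algorithmic}
\end{algorithm}

\subsection{Lazy FTRL (L-FTRL)}

L-FTRL plays the uniform point of $\cY$ for the first $t_*=\lceil Cd\rceil$ slots. It then runs $\textsc{Lazy}(2^jt_*,2^jt_*)$ for $j=0,1,2,\dots$. The initial wait is borrowed from the W-FTPL policy of \cite{faizal}.

\subsection{Hold and Rescue (HR)}

HR (Algorithm~\ref{alg:hr}) holds a nearly fixed cache until its regret approaches a budget $g(t)$. It then runs a short \emph{rescue} with the lazy routine, estimates which files are tied, and holds again. Handing over to a worst-case algorithm when an observed cost gets large is an idea used in \cite{derooij,amir,smart}. Here each rescue is just long enough for the growth of the budget to pay for it.

\emph{Parameters.} Let $B=59\Gamma\sqrt{Cd}+2DC+2DL^2$, and let $A$ be a sufficiently large constant depending only on $L,C,D$. The input is a nondecreasing function $\phi:[1,\infty)\to[A,\infty)$. \emph{Epoch} $k\ge0$ consists of the times $n_k\le t<2n_k$, where $n_k=2^k$. Put
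\[
\phi_0=A,\qquad \phi_k=\min\{\phi(n_k),\,\phi_{k-1}+1\},\qquad m_k=\lceil A^2n_k/\phi_k^2\rceil .
\]
For $t$ in epoch $k$, put $g(t)=\frac12\phi_k\sqrt t$ and $w(t)=\sqrt{m_k}$.

\emph{The estimated face.} After a rescue $\textsc{Lazy}(t,m)$, let $Z=X_{t+m}-X_t$, and let $z$ be the $C$-th largest coordinate of $Z$. Define $\cF$ as the set of $y\in\cY$ such that
\begin{equation}\label{eq:face}
y(a)=1\ \text{ if }Z(a)>z+7\Gamma\sqrt m,\qquad y(a)=0\ \text{ if }Z(a)<z-7\Gamma\sqrt m .
\end{equation}

\emph{The hold point.} In the caching model, the hold point is the barycenter of the face $\cF$.

In the experts model, let $\widehat Q_s(b)=\frac1{s-t}\sum_{t<u\le s}\ip b{x_u}^2$. Start from $\cK_{t+m-1}=\cF$, and for $s\ge t+m$ let
\[
\cK_s=\big\{y\in\cK_{s-1}:\ \widehat Q_s(v-y)\le\tfrac14+A(s-t)^{-1/4}\text{ for all }v\in\cF\big\}.
\]
If this set is empty, keep $\cK_s=\cK_{s-1}$. The hold point for slot $s+1$ is the Steiner point of $\cK_s$. The Steiner point of a compact convex set $\cK\subset\mathbb R^L$ is $L\,\E[\xi\max_{y\in\cK}\ip y\xi]$, with $\xi$ uniform on the unit sphere, and it lies in $\cK$. As observed in \cite{bubeck}, the formula shows that the Steiner points of nested sets travel at most $L$ times the diameter of the first set. In both models, therefore, the hold points stay in $\cF$ and move a total $\ell_1$ distance of at most $2L^2$.

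\begin{algorithm}[ht]
\caption{HR algorithm}\label{alg:hr}
\begin{algorithmic}[1]
\Procedure{HR}{$\phi$}
\State Play the uniform point of $\cY$ in slot 1; \ $t\gets1$
\Loop \Comment{one cycle}
\State $m\gets w(t)^2$; run $\textsc{Lazy}(t,m)$ \Comment{rescue}
\State Compute $\cF$ by \eqref{eq:face}; \ $s\gets t+m$
\While{neither alarm sounds at time $s$} \Comment{hold}
\State Play the hold point in slot $s+1$; \ $s\gets s+1$
\EndWhile
\State $t\gets s$
\EndLoop
\EndProcedure
\Statex \emph{Budget alarm:} $g(s)-\rho_s<3Bw(s)$.
\Statex \emph{Lag alarm:} $h(X_s)-\min_{v\in\cF}\ip v{X_s}>A\sqrt s\,\log_2(2s)$.
\end{algorithmic}
\end{algorithm}

\section{Setting 1: Unrestricted switching with switching cost}\label{sec:unrestricted}

In this section, we bound the regret of the two policies under each type of request. We then show that no anytime policy has a better trade-off than HR.

\subsection{Adversarial requests}

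\begin{theorem}\label{thm:adv}
The following hold for every $T\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every nondecreasing $\phi\ge A$,
\[
R_A^{\mathrm{HR}(\phi)}(T,D)\le\tfrac12\sqrt T\,\phi(T).
\]
\item In the caching model, with a universal constant,
\[
R_A^{\text{\rm L-FTRL}}(T,D)=\cO\big(\sqrt{C(1+D)T}\big).
\]
\end{enumerate}
\end{theorem}

Part (a) says that HR respects the prescribed bound exactly and at all times. Some lower limit on $\phi$ is needed, since every policy has $\Omega(\sqrt{CT})$ regret when $L\ge2C$ \cite{bhattacharjee}. Part (b) matches that lower bound for fixed $D$ and does not involve the library size. Both parts are proved in Appendix~\ref{app:adv}.

\subsection{Stochastic requests}

\begin{theorem}\label{thm:stoch}
Let the requests be i.i.d., let $\phi$ be nondecreasing, and let $T\ge1$.
\begin{enumerate}[label=(\alph*)]
\item There are universal constants $A_0,c,c'>0$ with the following property. Let $L\ge2C$ and $\phi\ge A_0$, and let $\pi$ be an anytime policy with $R_A^\pi(t,0)\le\frac12\sqrt t\,\phi(t)$ for all $t$. If $P_0$ requests a uniformly random file among the first $2C$, then
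\[
F^\pi_{P_0}(T)\ge c\,C\,\big(I_\phi(T)-c'\big).
\]
\item If $\phi\ge A$, then
\[
\sup_P F_P^{\mathrm{HR}(\phi)}(T)\le K\big(1+I_\phi(T)\big).
\]
\item In the caching model, with a universal constant,
\[
\sup_PF_P^{\text{\rm L-FTRL}}(T)=\cO\big(C\log(2T)\big).
\]
\item For every $P$, the hit regret of HR$(\phi)$ with $\phi\ge A$, and that of L-FTRL in the caching model, satisfy
\[
H_P(T)\le \frac K\Delta\log^2\frac2\Delta .
\]
If the optimal cache is unique, then $F_P(T)$ is also bounded in $T$.
\end{enumerate}
\end{theorem}

Part (a) applies to every policy, and it uses only a bound on the adversarial regret without switching costs. The intuition is that a cache split evenly between two tied groups falls behind by half the displacement of a random walk. It must therefore move when the walk reaches $\sqrt t\,\phi(t)$. The difficulty is to rule out policies that avoid these moves by making many small early adjustments. The proof is in Appendix~\ref{app:lower}.

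The lower bound does not need an exact tie. Suppose that $P$ gives each of the first $2C$ files probability at least $(1-\epsilon)/(2C)$, where $\epsilon\le\frac12$. For $T\le1/\epsilon$, each request sequence in the support of $P_0$ keeps at least a quarter of its probability, so $F_P^\pi(T)\ge\frac14F^\pi_{P_0}(T)$.

Part (b) matches part (a), with a constant that depends neither on $\phi$ nor on any gap. In particular, if $I_\phi(\infty)<\infty$, a single constant bounds the expected number of fetches ever made under any i.i.d.\ distribution. The proof is in Appendix~\ref{app:upper}.

Part (c) is the optimal order in $T$ for a policy with $\cO(\sqrt T)$ adversarial regret, by part (a). Part (d) shows that the fetches are not saved at the price of unbounded hit regret. It also recovers the bounded regret of \cite{faizal} when $\Delta_{\min}>0$. These two parts are proved in Appendix~\ref{app:rest}.

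\begin{remark}\label{rem:ftpl}
FTPL with noise $\alpha\sqrt t$ makes $\Omega(\sqrt T)$ fetches under $P_0$ for $L=2$, $C=1$. Indeed, with probability $\Omega(1/\sqrt t)$ the two counts differ by at most $\sqrt t$ and the perturbed counts differ by less than $\frac12$. On this event the noise difference changes by only $\cO(1/\sqrt t)$ in the next slot. For large $t$, the next request then changes the leader with probability $\frac12$. W-FTPL behaves identically after its waiting period.
\end{remark}

\subsection{The trade-off}

Taking $A\ge A_0$ and combining Theorems~\ref{thm:adv} and~\ref{thm:stoch} gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $L\ge2C$ and $D>0$, and let $\phi\ge A$ be nondecreasing. Consider the anytime policies with $R_A^\pi(T,D)\le\frac12\sqrt T\phi(T)$ for all $T$.
\begin{enumerate}[label=(\alph*)]
\item One of them has bounded stochastic regret under every $P$ if and only if $I_\phi(\infty)<\infty$.
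\item If $I_\phi(\infty)=\infty$, each of them has stochastic regret $\Omega(I_\phi(T))$ under $P_0$, and HR$(\phi)$ has stochastic regret $\cO(I_\phi(T))$ under every $P$.
\end{enumerate}
\end{corollary}

Table~\ref{tab:rates} evaluates the integral in some cases. The first row shows that the two optimal orders, $\sqrt T$ and $1$, cannot be attained together. The last two rows locate the threshold.

\begin{table}[ht]
\centering
\caption{The trade-off for large $T$. In the first row, $a\ge A/2$.}\label{tab:rates}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l@{\qquad}l}
\hline
Adversarial regret bound & Optimal order of stochastic regret\\
\hline
$a\sqrt T$ & $a\,e^{-2a^2}\log T$\\
$\sqrt{\frac b2\,T\log\log T}$, \ $0<b<1$ & $(\log T)^{1-b}\sqrt{\log\log T}$\\
$\sqrt{\frac12T\log\log T}$ & $(\log\log T)^{3/2}$\\
$\sqrt{\frac12T(\log\log T+\frac32\log\log\log T)}$ & $\log\log\log T$\\
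$\sqrt{\frac12T(\log\log T+b\log\log\log T)}$, \ $b>\frac32$ & $1$\\
\hline
\end{tabular}
\end{table}

The conflict needs a positive switching cost, and it needs ties, by Theorem~\ref{thm:stoch}(d). The next theorem, proved in Appendix~\ref{app:known}, shows that it also needs an unknown horizon.

\begin{theorem}\label{thm:known}
There are policies $\pi_T$, each given the horizon $T$, such that $R_A^{\pi_T}(T,D)\le K\sqrt T$ and $\sup_TR^{\pi_T}_{S,P}(T,D)<\infty$ for every $P$.
\end{theorem}

\section{Restricted switching}\label{sec:restricted}

We now turn to Setting 2. Without switching costs, this setting is studied in \cite{faizal}, and the adversarial regret for general schedules is studied in \cite{qiao}. When the periods are bounded, the schedule does not change the trade-off.

\begin{theorem}\label{thm:restricted}
Let all inter-switching periods be at most $\bar r$, and let $A$ and $K$ be the constants for the switching cost $D+\bar r$.
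\begin{enumerate}[label=(\alph*)]
\item For every nondecreasing $\phi\ge A$, there is an anytime policy that respects the schedule and satisfies, for all $T$ and $P$,
\begin{gather*}
R_A(T,D)\le\tfrac12\sqrt T\phi(T),\qquad F_P(T)\le K(1+I_\phi(T)),\\
R_{S,P}(T,D)\le K\Big(\frac1\Delta\log^2\frac2\Delta+I_\phi(T)\Big).
\end{gather*}
Consequently, Corollary~\ref{cor:main} holds in Setting 2, with this policy in place of HR.
\item In the caching model, there is an anytime policy that respects the schedule and has $R_A(T,D)=\cO(\sqrt{C(D+\bar r)T})$ and $\sup_PF_P(T)=\cO(C\log(2T))$, with universal constants.
\end{enumerate}
\end{theorem}

For a constant period $r$ and $D=\cO(r)$, the adversarial bound in part (b) has the order of the $\Omega(\sqrt{CrT})$ lower bound in \cite{faizal}. The proof is in Appendix~\ref{app:restricted}.

\section{Conclusion}

When fetches are charged and $L\ge2C$, an anytime caching policy cannot be order-optimal for adversarial requests and for all i.i.d.\ requests at once. We determined the price of each sufficiently large adversarial guarantee, and found that it is given by Kolmogorov's integral.

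Our bounds leave two directions open. (1) The constants $A$ and $K$ for HR depend on $\binom LC$, so the characterization is sharp in $T$ and $\phi$ but not in $L$, $C$ and $D$. We also did not address the computational cost of the rounding step. (2) We did not determine the trade-off for schedules with unbounded inter-switching periods.

\newpage
\appendix

\section{Preliminary lemmas}\label{app:prelim}

Let $\cH_t$ denote the first $t$ requests. Under i.i.d.\ requests, let $M_t=X_t-t\mu$. Its increments have second moment at most $\Gamma^2$ and norm at most $\sqrt2\,\Gamma$. For a Hilbert space martingale started at $0$ with increments of norm at most $b$, \cite[Theorem~3.5]{pinelis} gives $\Prob(\max_{s\le n}\|M_s\|\ge z)\le2e^{-z^2/(2nb^2)}$. In our case,
\begin{equation}\label{eq:pinelis}
\Prob\Big(\max_{s\le n}\|M_s\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{4\Gamma^2n}\Big).
\end{equation}
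We also use the maximal inequalities of Doob and Kolmogorov, and Ville's inequality: a nonnegative supermartingale started at $1$ reaches $z$ with probability at most $1/z$. We write $f(u)=ue^{-u^2/2}$, which is decreasing for $u\ge1$.

\begin{proof}[of Lemma~\ref{lem:round}]
Split the move from $y_t$ to $y_{t+1}$ into transfers from a decreasing coordinate to an increasing one. Their total mass is $\frac12\|y_{t+1}-y_t\|_1$.

To transfer mass $\epsilon$ from file $a$ to file $b$, delete $a$ on an event of probability $\epsilon$ on which it is cached. Insert $b$ on an event of probability $\epsilon$ on which it is not cached. The marginals are now correct. Caches of sizes $C-1$ and $C+1$ have the same probability, which is at most $\epsilon$. Pair them, and in each pair move to the smaller cache a file of the larger one that it lacks. This preserves the marginals, and the expected number of insertions is at most $2\epsilon$. \qed
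\end{proof}

\begin{lemma}\label{lem:lazy}
Let $\textsc{Lazy}(t,m)$ start at a stopping time $t\ge1$, with $m$ determined by $\cH_t$, and let $J$ be its number of blocks.
\begin{enumerate}[label=(\alph*)]
\item On every request sequence, $\rho_u-\rho_t\le59\Gamma\sqrt{Cdm}+2DC$ for $t\le u\le t+m$.
\item Under i.i.d.\ requests, $\E[J\mid\cH_t]\le2+3\,\E[J'\mid\cH_t]$. Here $J'$ counts a subset of the blocks, none of which plays an optimal point. If $m\le t$, then
\[
J'\le14+\frac{14m}{\Gamma^2t^2}\max_{s\le t+m}\|M_s\|^2 .
\]
\item If $\|M_s\|\le s\Delta/4$ and $\lambda\le s\Delta/2$, then $p(X_s)$ is optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_s=p(X_s)$. The function $\Phi$ is convex, its gradient $p$ is $1/\lambda$-Lipschitz, and $h-\lambda C/2\le\Phi\le h$. Strong concavity of the maximized objective, used at $X_u$ and at $X_s$ respectively, gives
\begin{equation}\label{eq:breg}
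\frac\lambda2\|p_u-p_s\|^2\le\frac{e(s,u)^2}{2\lambda}\le\max_{y\in\cY}\Big\{\ip{y-p_s}{X_u-X_s}-\frac\lambda2\|y-p_s\|^2\Big\}.
\end{equation}
By smoothness and the left inequality,
\[
e(s,u+1)^2\le e(s,u)^2+2\lambda\Gamma\|p_u-p_s\|+\Gamma^2\le(e(s,u)+\Gamma)^2 .
\]
Hence a block with $r=1$ is never early, and $e\le4\Gamma\sqrt{dr}$ throughout every block.

Let $r_0$ be the initial timer. A timely block has $r<m$, so the timer is always a power of two in $[1,r_0]$. If $r'$ denotes the next timer, then $r=2r-2r'$ for an early block and $r=3r+2r-2r'$ for a timely one. The timers of the timely blocks add up to at most $m$. Telescoping gives
\begin{equation}\label{eq:timers}
\sum_{\text{blocks}}r\le2r_0+3m\le7m .
\end{equation}

(a) Telescoping $\Phi$ over the blocks up to slot $u$ gives
\[
h(X_u)-h(X_t)-\sum_{t<s\le u}\ip{y_s}{x_s}\le\frac{\lambda C}2+\frac{16\Gamma^2d\cdot7m}{2\lambda}\le57\Gamma\sqrt{Cdm}.
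\]
The coordinates of $p(z)$ are the numbers $(z(a)-\nu)/\lambda$ clipped to $[0,1]$, for a common $\nu$. Raising $z(a)$ by $\epsilon$ therefore raises coordinate $a$ by at most $\epsilon/\lambda$, and does not raise the others. So $\|p_{s+1}-p_s\|_1\le2\Gamma/\lambda$. By the triangle inequality, the moves between blocks add at most $2D\Gamma m/\lambda\le2\sqrt{Cdm}$ to $\rho$. The first move adds at most $2DC$.

(b) Let $\beta_s$ be the least $\beta\ge0$ such that $\ip{y-p_s}\mu\le\beta\|y-p_s\|$ for all $y\in\cY$. It is zero when $p_s$ is optimal. Let $J'$ count the blocks whose starting time $s$ and timer $r$ satisfy $r\beta_s^2>\Gamma^2d$. This property is known when the block starts.

By \eqref{eq:breg}, $e(s,u)\le\|M_u-M_s\|+(u-s)\beta_s$. An uncounted block can thus be early only if $\|M_u-M_s\|>2\Gamma\sqrt r$ for some $u\le s+r$. This has conditional probability at most $\frac14$.

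Give each early block the score $-1$ and every other block the score $+1$. The timer never exceeds $r_0$, so the total score is at most $1$. An uncounted block has conditional expected score at least $\frac12$. Hence $\frac12\E[J-J']-\E J'\le1$ given $\cH_t$, which is the first claim.

The optimality condition for $p_s$ gives $\ip{y-p_s}{X_s}\le\lambda\ip{y-p_s}{p_s}\le\lambda\sqrt C\,\|y-p_s\|$. Thus $\beta_s\le(\|M_s\|+\Gamma\sqrt{dm})/s$. Since $J'\le\sum r\beta_s^2/(\Gamma^2d)$, the second claim follows from \eqref{eq:timers}.

(c) Suppose that $p_s$ is not optimal. Then it is a convex combination of configurations that include a non-optimal $v$. Let $v^*$ be an optimal configuration closest to $v$, and take files $a\in v^*\setminus v$ and $b\in v\setminus v^*$. Exchanging $a$ for $b$ in $v^*$ gives a non-optimal configuration, so $\mu(a)-\mu(b)\ge\Delta$. Then $X_s(a)-X_s(b)\ge s\Delta/2\ge\lambda$, which forces $p_s(a)=1$ or $p_s(b)=0$. But $a\notin v$ and $b\in v$ give $p_s(a)<1$ and $p_s(b)>0$. \qed
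\end{proof}

\section{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

In this section, we prove the two adversarial bounds.

\emph{Part (a).} The sequence $\phi_k$ is nondecreasing, $A\le\phi_k\le A+k$, and $g(t)\le\frac12\sqrt t\,\phi(t)$. The quantity $A^2n_k/\phi_k^2$ starts at $1$ and grows by a factor in $[1,2]$ from one epoch to the next. Hence
\begin{equation}\label{eq:m}
m_k\le m_{k+1}\le2m_k,\qquad \frac{A^2n_k}{\phi_k^2}\le m_k\le\min\Big\{n_k,\frac{2A^2n_k}{\phi_k^2}\Big\}.
\end{equation}
For $s<t$ with $t$ in epoch $k$, it follows that
\begin{equation}\label{eq:growth}
g(t)-g(s)\ge\frac{\phi_k(t-s)}{4\sqrt t}\ge\frac{A(t-s)}{6w(t)} .
\end{equation}

Let $\sigma_t=g(t)-\rho_t$. We claim that $\sigma_t\ge Bw(t)$ at $t=1$ and whenever the alarms are checked. At $t=1$, we have $\sigma_1\ge A/2-1\ge B$.

A hold slot is played only if $\sigma_t\ge3Bw(t)$, and it raises $\rho$ by at most $1+2DC\le B$. So afterwards $\sigma_{t+1}\ge2Bw(t)\ge Bw(t+1)$.

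During a rescue started at $t$, Lemma~\ref{lem:lazy}(a) gives $\rho_u\le\rho_t+Bw(t)\le g(t)$. The rescue ends at $t'=t+w(t)^2\le2t$. By \eqref{eq:m} and \eqref{eq:growth},
\begin{equation}\label{eq:slack}
\sigma_{t'}\ge g(t')-g(t)\ge\frac{Aw(t)^2}{6w(t')}\ge\frac A{12}\,w(t').
\end{equation}
This proves the claim, and shows that $\rho_t\le g(t)$ for all $t$ on every request sequence.

\emph{Part (b).} The initial wait costs at most $\min\{T,t_*\}\le\sqrt{2CdT}$. Each call has $m\ge Cd$, so $2DC\le2\sqrt{Cdm}$. By Lemma~\ref{lem:lazy}(a), the call raises $\rho$ by at most $61\sqrt{Cdm}$. The values of $m$ double and are less than $T$, so the total is $\cO(\sqrt{CdT})$. \qed

\section{Proof of part (a) of Theorem~\ref{thm:stoch}}\label{app:lower}

In this section, we prove the lower bound on the number of fetches. The instance $P_0$ belongs to both models, and all constants here are universal. We test the policy against a family of sequential probability ratio tests \cite{wald}. Using such a family to follow a curved boundary is classical \cite{robbins}.

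\subsection{Reduction to a sequence of signs}

Let $\xi_t=+1$ if the file requested in slot $t$ is in $\{1,\dots,C\}$, and $\xi_t=-1$ otherwise. Put
\[
q_t=\frac1C\,\E\Big[\sum_{a\le C}v_t(a)-\sum_{C<a\le2C}v_t(a)\ \Big|\ \xi_1,\dots,\xi_{t-1}\Big]\in[-1,1],
\]
and let $S_t=\sum_{s\le t}\xi_s$ and $G_t=\sum_{s\le t}q_s\xi_s$.

Given the signs, the request in slot $s$ is uniform on its half and independent of $v_s$. The hit probability is thus at most $(1+q_s\xi_s)/2$. Caching the better half earns $(t+|S_t|)/2$. Averaging the adversarial guarantee over the request sequences with given signs yields
\begin{equation}\label{eq:G}
G_t\ge|S_t|-\sqrt t\,\phi(t)\qquad\text{for all }t\text{ and all sign sequences}.
\end{equation}
Write $\delta_s=q_{s+1}-q_s$, and let $\E_0$ refer to uniform signs. One fetch changes the difference inside $q_t$ by at most $2$, so
\begin{equation}\label{eq:Fq}
F^\pi_{P_0}(T)\ge\frac C2\,\E_0\sum_{s<T}|\delta_s| .
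\end{equation}

\subsection{One test}

Call $j\ge0$ \emph{admissible} if $n=4^j\le T$ and $\varphi=\phi(n)$ satisfy $81\varphi^4\le n$. For such $j$, let
\[
\Theta_j=\{i/\sqrt n:\ i\in\mathbb Z,\ 2\varphi\le i\le3\varphi\},\qquad\ell=\varphi^2/2+2 .
\]
Fix $\theta=i/\sqrt n\in\Theta_j$, and note that $\theta\le1/(3\varphi)$ and $n\theta^4\le1$. Let $\psi(\theta)=\log\cosh\theta$, which lies in $[\theta^2/2-\theta^4/12,\ \theta^2/2]$. Define
\[
V_s^\pm=\ell\mp\theta S_s+s\psi(\theta),\qquad\tau=\min\big\{s:\ V_s^+\le0\text{ or }V_s^-\le0\text{ or }s=n\big\}.
\]
Let $\Prob_\theta$ make the signs i.i.d.\ with mean $\tanh\theta$. On the first $s$ signs, its density with respect to the uniform law is $e^{\ell-V_s^+}$.

Suppose first that $V_\tau^+\le0$. Then $|V_\tau^+|\le\theta$. By \eqref{eq:G} and $\theta\varphi\sqrt\tau\le\varphi^2/2+\tau\theta^2/2$,
\[
\theta G_\tau\ge\ell+\tau\psi(\theta)-\varphi^2/2-\tau\theta^2/2\ge\tfrac{23}{12}.
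\]
Suppose instead that $V_\tau^+>0$. Then \eqref{eq:G} gives $\theta G_\tau\ge-3\varphi^2$. Also $V_\tau^-\ge-\theta$ and $V^+_\tau+V^-_\tau=2\ell+2\tau\psi(\theta)$, so $V_\tau^+\le11\varphi^2$.

The second case requires that $V^-$ reaches $(-\infty,0]$ or that $V_n^+>0$. The former has $\Prob_\theta$-probability at most $e^{-2\ell}$, because $e^{-2\theta S_s}$ is a $\Prob_\theta$-martingale. For the latter, $\E_\theta V_n^+\le\ell-i^2/2+\frac13\le-i^2/3$, so Hoeffding's inequality bounds its probability by $e^{-i^2/18}$. The second case therefore has probability at most $2e^{-\varphi^2/5}$. For $A_0$ large enough, we obtain
\begin{equation}\label{eq:test}
\E_\theta[\theta G_\tau]\ge1,\qquad\E_\theta|V_\tau^+|\le\tfrac1{10}.
\end{equation}

Since $q_s$ is predictable and $\tau$ is bounded,
\[
\E_\theta\sum_{s\le\tau}q_s(V^+_{s-1}-V^+_s)=\frac{\theta\tanh\theta-\psi(\theta)}{\theta\tanh\theta}\,\E_\theta[\theta G_\tau]\ge\frac13 .
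\]
By summation by parts, the sum on the left equals $q_1\ell-q_\tau V_\tau^++\sum_{s<\tau}\delta_sV_s^+$. Let $\omega(u)=ue^{-u}$. Changing measure in each term and using \eqref{eq:test} gives
\[
\E_0\sum_{s<\tau}\delta_s\,\omega(V_s^+)\ge e^{-\ell}\big(\tfrac15-q_1\ell\big).
\]
The pair $(-\xi,-q)$ also satisfies \eqref{eq:G}, and has the same $\tau$. Adding the corresponding inequality cancels the constant $q_1$:
\begin{equation}\label{eq:one}
\E_0\sum_{s<\tau}\delta_s\big(\omega(V_s^+)-\omega(V_s^-)\big)\ge\tfrac25\,e^{-\ell}.
\end{equation}

\subsection{Summing the tests}

We now show that one move of the policy can serve only a bounded number of tests. Precisely, for every $s$ and every sign sequence,
\begin{equation}\label{eq:kernel}
\sum_{j\text{ admissible}}\ \sum_{\theta\in\Theta_j}\mathbf 1\{s<\tau\}\,\big|\omega(V_s^+)-\omega(V_s^-)\big|=\cO(1).
\end{equation}
Let $z=|S_s|$. For $\theta=i/\sqrt n$, the smaller of $V_s^\pm$ is $u_i=\ell-\theta z+s\psi(\theta)$, and the larger is $u_i+2\theta z$. The event $s<\tau$ implies $s<n$ and $u_i>0$. Since $|\omega'(u)|\le e^{-u/2}$ for $u\ge0$, the contribution of $j$ is at most $2\Sigma_j$, where
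\[
\Sigma_j=\mathbf 1\{s<n\}\sum_{i:\,u_i>0}\min\{1,\theta z\}\,e^{-u_i/2}.
\]
We bound $\Sigma_j$ in two cases.
\begin{enumerate}
\item $n/100\le s<n$. This holds for at most four values of $j$. As $\psi''\ge\frac12$ in our range, the sequence $u_i$ has second differences at least $1/200$. On each of its at most two monotone branches, the $l$-th smallest positive term is therefore at least $(l-1)(l-2)/400$. Thus $\Sigma_j=\cO(1)$.

\item $s<n/100$. Put $\eta_j=z/(\varphi\sqrt n)$, so that $2\varphi^2\eta_j\le\theta z\le3\varphi^2\eta_j$. Here $\ell+s\psi(\theta)\le\varphi^2$, so $\Sigma_j=0$ unless $\eta_j\le\frac12$.

If $\eta_j\le\frac1{12}$, then every $u_i$ is at least $\varphi^2/4$, and
\[
\Sigma_j\le(\varphi+1)\,3\varphi^2\eta_j\,e^{-\varphi^2/8}=\cO(\eta_j).
\]
If $\eta_j>\frac1{12}$, then $u_i-u_{i+1}\ge\varphi\eta_j-3\varphi/100\ge1$, and so $\Sigma_j=\cO(1)=\cO(\eta_j)$.

Since $\eta_{j+1}\le\eta_j/2$, the contributions from this case add up to $\cO(1)$.
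\end{enumerate}
This proves \eqref{eq:kernel}. We now sum \eqref{eq:one} over all tests and use $|\Theta_j|\ge\varphi/2$. For some $c_1>0$,
\[
\E_0\sum_{s<T}|\delta_s|\ge c_1\sum_{j\text{ admissible}}f(\phi(4^j)).
\]
Monotonicity gives $I_\phi(T)\le(\log4)\sum_{4^j\le T}f(\phi(4^j))$. An inadmissible $j$ in this sum has $\phi(4^j)>2^{j/2}/3$, so such terms contribute $\cO(1)$ in total. The result follows from \eqref{eq:Fq}. \qed

\section{Proof of part (b) of Theorem~\ref{thm:stoch}}\label{app:upper}

In this section, we bound the fetches of HR uniformly over $P$. Let $t_1<t_2<\cdots$ be the starting times of the cycles, and let $N$ be the number of cycles that start before $T$. We first bound $\E N$, and then the movement within cycles.

We begin by noting that
\begin{equation}\label{eq:sumI}
\sum_{k:\,n_k<T}f(\phi_k)\le K\big(1+I_\phi(T)\big).
\end{equation}
Indeed, a term with $k\ge1$ and $\phi_k=\phi(n_k)$ is at most $(I_\phi(n_k)-I_\phi(n_{k-1}))/\log2$. The values $\phi_k$ in the other terms are at least $1$ apart, so those terms have a bounded sum.

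\subsection{Lucky cycles}

Consider a cycle starting at time $t$, with rescue length $m$ and face $\cF$. Its hold starts at $t'=t+m$. Let $\bar y_s$, for $s>t'$, be its hold points, continued forever regardless of alarms. Define
\[
\gamma=h(\mu)-\min_{v\in\cF}\ip v\mu,\qquad Q(b)=\E\ip b{x_1}^2,\qquad Y_u(v)=\sum_{t'<s\le t'+u}\ip{v-\bar y_s}{x_s-\mu}.
\]
Call a time $s>t'$ in epoch $k$ \emph{near} if $t'>n_k/\phi_k^4$. The cycle is \emph{lucky} if the following hold.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item $\|Z-m\mu\|\le3\Gamma\sqrt m$.
\item In the experts model, $|\widehat Q_s(b)-Q(b)|\le A(s-t)^{-1/4}$ for all $s>t$ and all $b$ with $\|b\|_1\le2$.
\item $Y_u(v)\le\frac A{24}\big(w(t')+u/w(s)\big)$ for all $v\in\cV$ and all near times $s=t'+u$.
\end{enumerate}
We show that each condition fails with probability at most $\frac19$ given $\cH_t$. For (L1), this is Chebyshev's inequality. For (L2), Hoeffding's inequality for the second moments gives the bound $2L^2\sum_{u\ge1}e^{-A^2\sqrt u/8}$, which is small for large $A$.

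For (L3), fix $v$. The martingale $Y_u(v)$ has conditional variances at most $1$. We apply Kolmogorov's inequality on the following ranges of $u$, with $j\ge1$ and universal implied constants.
\begin{itemize}
\item For $u\le w(t')^2$, the threshold is at least $Aw(t')/24$. The failure probability is $\cO(A^{-2})$.
\item For $u\le t'$ with $2^{j-1}<u/w(t')^2\le2^j$, we have $w(s)\le\sqrt2\,w(t')$. The threshold is $\Omega(A2^jw(t'))$, and the failure probability is $\cO(2^{-j}A^{-2})$.
\item For $2^{j-1}<u/t'\le2^j$, we have $s\le2u$. By \eqref{eq:m}, the threshold is at least $\phi_k\sqrt u/48$. If $s$ is near, then $\phi_k^4>s/(2t')>2^{j-2}$, so $\phi_k^2\ge A\,2^{j/4-1/2}$. The failure probability is $\cO(2^{-j/4}A^{-1})$.
\end{itemize}
The total over $j$ and $v$ is $\cO(|\cV|/A)$, which is at most $\frac19$ for large $A$.

Each cycle is thus lucky with conditional probability at least $\frac23$. At most one cycle starts before $T$ without ending before $T$. Hence
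\begin{equation}\label{eq:N}
\E N\le\tfrac32\big(1+\E\,\#\{\text{lucky cycles ending before }T\}\big).
\end{equation}

We record two consequences of luck. First, if $v\in\cF$ omits file $a$ and contains file $b$, then $Z(a)-Z(b)\le14\Gamma\sqrt m$. By (L1), $\mu(a)-\mu(b)\le20\Gamma/\sqrt m$. With $\kappa=20C\Gamma$, this gives
\begin{equation}\label{eq:gamma}
\gamma\le\kappa/w(t).
\end{equation}
Second, in the experts model, let $y^\circ\in\cF$ minimize $\E(\ip y{x_1}-\frac12)^2$. By the Pythagorean inequality for projections, $Q(v-y^\circ)\le\E(\ip v{x_1}-\frac12)^2\le\frac14$ for all $v\in\cF$. By (L2), $y^\circ$ lies in every $\cK_s$. The empty-set exception is therefore never used, and
\begin{equation}\label{eq:second}
Q(v-\bar y_{s+1})\le\tfrac14+2A(s-t)^{-1/4}\qquad\text{for all }v\in\cF,\ s\ge t'.
\end{equation}

\subsection{Counting the lucky cycles}

Let cycle $i$ be lucky and end at time $s=t_{i+1}<T$, in epoch $k$. Write $n=n_k$, $\varphi=\phi_k$, $w=w(s)$ and $\epsilon_k=1/(\varphi\sqrt n)$. Let $\nu$ be the $C$-th largest coordinate of $\mu$. We assign the cycle to the first of four types that applies.

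\medskip\noindent\emph{Type 1: $\sqrt{2C}\,\|M_s\|>\frac A2\sqrt s\log_2(2s)$.} By \eqref{eq:pinelis}, the expected number of such times $s$ is at most $1$ for large $A$.

\medskip\noindent\emph{Type 2: $\gamma>\kappa/w$.} By \eqref{eq:gamma}, $\gamma$ lies in $(\kappa/w(t_{i+1}),\,\kappa/w(t_i)]$. These intervals are disjoint for different $i$, and $\gamma$ takes at most $|\cV|$ values. So there are at most $|\cV|$ such cycles.

\medskip
Before defining the other types, we show that every remaining cycle ends with a budget alarm after a long hold. A lag alarm would give
\[
s\gamma+\sqrt{2C}\,\|M_s\|>A\sqrt s\log_2(2s),
\]
and hence $\gamma>A\log_2(2s)/(2\sqrt s)$. By \eqref{eq:m} and $\varphi\le A(1+k)$, we have $w\ge\sqrt{s/2}/\log_2(2s)$. So $\gamma>A/(3w)\ge\kappa/w$, which is excluded.

The alarm is thus a budget alarm. Put $u=s-t'$, which is positive by \eqref{eq:slack}. The moves of a hold add at most $B$ to $\rho$, so $\rho_s-\rho_{t'}\le B+u\gamma+\max_vY_u(v)$. Combining this with \eqref{eq:growth}, \eqref{eq:slack} and $\sigma_s<3Bw$ gives
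\[
u\gamma+\max_vY_u(v)>\frac A{12}\Big(w(t')+\frac{2u}w\Big)-4Bw\ge\frac A{24}\Big(w(t')+\frac{2u}w\Big).
\]
The last step holds for large $A$, because $w\le\sqrt2\,w(t')$ if $u\le t'$, and $w^2\le s\le2u$ otherwise. Since $\gamma\le\kappa/w\le A/(24w)$, the inequality in (L3) fails at $s$. So $s$ is not near, that is,
\begin{equation}\label{eq:long}
t'\le n/\varphi^4 .
\end{equation}

\medskip\noindent\emph{Type 3: some file $a$ has $|\mu(a)-\nu|\in(\epsilon_k,\,20\Gamma/w(t_i)]$.} Let $i<i'<i''$ be cycles of this type, where the first two end in epochs $k$ and $k'$. By \eqref{eq:long}, $n_k\le t_{i'}\le n_{k'}/\phi_{k'}^4$. Therefore
\[
w(t_{i''})\ge A\sqrt{n_{k'}}/\phi_{k'}\ge A\phi_{k'}\sqrt{n_k}\ge20\Gamma/\epsilon_k .
\]
The intervals of cycles $i$ and $i''$ are thus disjoint. Each file accounts for at most two cycles, so there are at most $2L$ cycles of this type.

\medskip\noindent\emph{Type 4: all other cycles.} By \eqref{eq:long}, at most one of these ends in each epoch. We show that one ends in epoch $k$ with probability at most $Kf(\varphi)$. We may assume $n\ge\varphi^4$, and we use repeatedly that $\varphi^3\le(A+k)^3\le Kn^{1/4}$.

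Let $U=\{a:|\mu(a)-\nu|\le\epsilon_k\}$. Since the cycle is not of Type 3 and $m\le t'\le n/\varphi^4$, every $a\notin U$ satisfies
\begin{equation}\label{eq:out}
|\mu(a)-\nu|>20\Gamma/\sqrt m\ge20\varphi^2/\sqrt n .
\end{equation}
By (L1), $Z(a)-z$ is within $6\Gamma\sqrt m$ of $m(\mu(a)-\nu)$ for every $a$. Also $m\epsilon_k\le\sqrt m$. Hence \eqref{eq:face} leaves exactly the coordinates in $U$ free, and it fixes each other coordinate according to the sign of $\mu(a)-\nu$.

Put $n'=\lfloor2n/\varphi^4\rfloor$. The slots $n'<l\le s$ are hold slots, and $n'-t_i\ge n/\varphi^4$. In these slots, every configuration $v\in\cF$ satisfies
\begin{equation}\label{eq:quarter}
Q(v-y_l)\le\tfrac14+K/\varphi^2 .
\end{equation}
In the experts model, this follows from \eqref{eq:second}. In the caching model, let $\alpha$ be the common value of the barycenter on $U$. Since $|U|(\nu-\epsilon_k)\le1$,
\[
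Q(v-y_l)\le(\nu+\epsilon_k)\,|U|\,\alpha(1-\alpha)\le\tfrac14(1+2L\epsilon_k),
\]
and $\epsilon_k\le1/\varphi^2$.

For $v\in\cV$, let $\zeta_l(v)=\ip{v-y_l}{x_l}\in[-1,1]$. Its conditional mean is $\sum_a(v(a)-y_l(a))(\mu(a)-\nu)$. The files in $U$ contribute at most $2C\epsilon_k$ to this sum, and the others contribute nonpositive terms. If $v\notin\cF$, one of these terms is at most $-20\varphi^2/\sqrt n$ by \eqref{eq:out}.

Now use $e^{\theta\zeta}\le1+\theta\zeta+\frac12\theta^2e^\theta\zeta^2$. Apply \eqref{eq:quarter} when $v\in\cF$, and the negative mean when $v\notin\cF$. For a constant $K_1$ depending only on $L,C,D$, we obtain
\begin{equation}\label{eq:mgf}
\log\E\big[e^{\theta\zeta_l(v)}\mid\cH_{l-1}\big]\le\frac{\theta^2}8+\frac{K_1}n\qquad\text{for all }v\in\cV,\ 0<\theta\le\frac{2\varphi}{\sqrt n}.
\end{equation}
Condition \eqref{eq:mgf} is a property of $y_l$ alone, so it is known before slot $l$. On all sample paths, let $\tilde\zeta_l(v)$ equal $\zeta_l(v)$ when it holds, and $0$ otherwise. For each $v$ and $\theta$ in this range,
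\[
W_u(v,\theta)=\exp\sum_{n'<l\le u}\Big(\theta\tilde\zeta_l(v)-\frac{\theta^2}8-\frac{K_1}n\Big),\qquad u\ge n',
\]
is then a supermartingale started at the deterministic time $n'$. If a cycle of Type 4 ends at $s$, then $\tilde\zeta_l=\zeta_l$ for all $n'<l\le s$.

We have $\rho_{n'}\le g(n')\le\sqrt n/\varphi$ and $\rho_s\le\rho_{n'}+B+\max_v\sum_{n'<l\le s}\zeta_l(v)$. The budget alarm and \eqref{eq:m} therefore give a configuration $v$ with
\[
\sum_{n'<l\le s}\zeta_l(v)\ge\tfrac12\varphi\sqrt s-K\sqrt n/\varphi .
\]
Let $\theta$ be the largest multiple of $1/\sqrt n$ that is at most $2\varphi/\sqrt s$. Since $s<2n$,
\[
\log W_s(v,\theta)\ge\frac{\varphi^2}2-\frac s8\Big(\theta-\frac{2\varphi}{\sqrt s}\Big)^2-K\ge\frac{\varphi^2}2-K .
\]
There are at most $2\varphi|\cV|$ possible pairs $(v,\theta)$. Ville's inequality and a union bound give the probability $Kf(\varphi)$, as claimed.

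\medskip
Adding the four types and using \eqref{eq:sumI} and \eqref{eq:N}, we conclude that
\begin{equation}\label{eq:cycles}
\E N\le K\big(1+I_\phi(T)\big).
\end{equation}

\subsection{Movement within cycles}

Each hold moves an $\ell_1$ distance of at most $2C+2L^2$, and each block of a rescue moves at most $2C$. It remains to count the blocks. Let
\[
E_k=\Big(\max_{s\le3n_k}\|M_s\|^2-12\Gamma^2\phi_k^2n_k\Big)_+ .
\]
By \eqref{eq:pinelis}, $\E E_k\le24\Gamma^2n_ke^{-\phi_k^2}$. By Lemma~\ref{lem:lazy}(b) and \eqref{eq:m}, a rescue started at time $t$ in epoch $k$ has
\[
\E[J\mid\cH_t]\le K+\frac{42m_k}{\Gamma^2n_k^2}\,\E[E_k\mid\cH_t].
\]
At most $2n_k/m_k$ rescues start in epoch $k$. The expected total number of blocks in the first $N$ cycles is therefore at most $K\,\E N+K\sum_{n_k<T}e^{-\phi_k^2}$. Lemma~\ref{lem:round}, \eqref{eq:sumI} and \eqref{eq:cycles} complete the proof. \qed

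\section{Proof of parts (c) and (d) of Theorem~\ref{thm:stoch}}\label{app:rest}

\emph{Part (c).} Each call of L-FTRL has $m=t$, and Doob's inequality gives $\E\max_{s\le2t}\|M_s\|^2\le8t$. By Lemma~\ref{lem:lazy}(b), the call has $\cO(1)$ blocks in expectation. Each block causes at most $2C$ expected fetches, and at most $\log_2(2T)$ calls start before $T$.

\emph{Part (d).} Let $n_\Delta=\lceil K\Delta^{-2}\log^2(2/\Delta)\rceil$ with $K$ large. Fix $t\ge n_\Delta$, and suppose that
\begin{equation}\label{eq:typical}
\max_{s\le t}\|M_s\|\le\frac{t\Delta}{8C}.
\end{equation}
We claim that $y_{t+1}$ is optimal, for either policy.

If slot $t+1$ belongs to the lazy routine, its block started at a time $s\in[t/2,t]$, and $\lambda\le\Gamma\sqrt{ds}\le s\Delta/2$. So Lemma~\ref{lem:lazy}(c) applies.

Otherwise it is a hold slot of HR. A non-optimal configuration $v$ has
\[
h(X_t)-\ip v{X_t}\ge t\Delta-\sqrt{2C}\,\|M_t\|\ge t\Delta/2>A\sqrt t\log_2(2t).
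\]
The lag alarm did not sound, so $\cF$ contains no such $v$. This proves the claim.

By \eqref{eq:pinelis}, the probabilities that \eqref{eq:typical} fails add up to at most $1$ over $t\ge n_\Delta$. Thus $H_P(T)\le H_P(n_\Delta)+1$. By Jensen's inequality, $H_P(n_\Delta)\le\E\rho_{n_\Delta}$. By Appendix~\ref{app:adv}, this is at most $K\sqrt{n_\Delta}\log(2n_\Delta)$ for either policy, which gives the stated bound.

If the optimal cache is unique, then $y_{t+1}\ne y_t$ requires one of the two points to be non-optimal. The expected number of moves after $n_\Delta$ is therefore bounded. \qed

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

The policy $\pi_T$ runs HR with $\phi(t)=A+\log_2t$ for the first $T_1=\lceil T^{2/3}\rceil$ slots. It then runs $\textsc{Lazy}(T_1,T)$ until the horizon. By Appendix~\ref{app:adv} and Lemma~\ref{lem:lazy}(a),
\[
\rho_T\le g(T_1)+B\sqrt T\le K\sqrt T .
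\]

Fix $P$. Since $I_\phi(\infty)<\infty$, the first phase has bounded regret by Theorem~\ref{thm:stoch}(b) and (d). In the second phase $\lambda\le K\sqrt T$, which is at most $T_1\Delta/2$ for large $T$. By \eqref{eq:pinelis}, with probability $1-o(1/T)$ we have $\|M_s\|\le s\Delta/4$ for all $T_1\le s\le2T$. On this event every block plays an optimal point, by Lemma~\ref{lem:lazy}(c), and $J'=0$. The second phase thus has hit regret $o(1)$, and at most $2+o(1)$ blocks in expectation by Lemma~\ref{lem:lazy}(b). \qed

\section{Proof of Theorem~\ref{thm:restricted}}\label{app:restricted}

Simulate HR for part (a), or L-FTRL for part (b), with switching cost $D+\bar r$. In each slot in which an update is allowed, copy the simulated cache. By the triangle inequality, the real cache makes no more fetches than the simulated one.

The two caches differ in a slot only if the simulated cache has fetched a file since the last allowed update. Each simulated fetch therefore costs the real cache at most $\bar r$ units of reward. On every request sequence, the regret of the real policy with cost $D$ is thus at most that of the simulated policy with cost $D+\bar r$. The upper bounds now follow from Theorems~\ref{thm:adv} and~\ref{thm:stoch}. The lower bound in Theorem~\ref{thm:stoch}(a) applies to all anytime policies, including those that respect the schedule. \qed

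\end{document}
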